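# ON CONTINUOUS FAMILIES OF HOMEOMORPHISMS BETWEEN SOLUTION SETS OF PARAMETRIC SUBDIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider evolution inclusions in a separable Hilbert space, driven by a time-dependent convex subdifferential and a convex-valued Lipschitz perturbation, with a parameter in all the data. We assume the regularity and compactness conditions known to make the solution set Hausdorff continuous in the parameter. We ask whether the solution sets with more than one element can be identified by homeomorphisms that depend continuously on the parameter. Each of these sets is a Hilbert cube. We prove that such an identification exists for all systems over a given metric parameter space if and only if that space is weakly infinite-dimensional in the sense of Alexandroff. Over every other metric space there is a planar system whose solution sets are all Hilbert cubes, although any two continuous selections of solutions meet. No restriction on the parameter space is needed if the subdifferential is time-independent or single-valued, or if the state is scalar.

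## 1. INTRODUCTION

Let $T=[0,b]$, let $H$ be a separable Hilbert space, and let $E$ be a metric space. For $\lambda\in E$, let $S(\lambda)\subseteq C(T,H)$ be the set of strong solutions of

$$
-\dot x(t)\in\partial\varphi(t,x(t),\lambda)+F(t,x(t),\lambda)\ \text{ a.e. on }T,\qquad x(0)=x_0(\lambda). \tag{1}
$$

Papageorgiou [14] proved that $S$ is Vietoris and Hausdorff continuous. He assumed that $\varphi$ is regular in time and Mosco continuous in $\lambda$, that $F$ is convex-valued, Lipschitz in $x$ and continuous in $\lambda$, and that one of two compactness conditions holds. His hypotheses, listed in Section 2, are assumed in all our results about (1).

Hausdorff continuity puts a perturbed trajectory near each unperturbed one, but it does not match the trajectories one to one. We ask whether they can be matched in this way, continuously in $\lambda$. Let $E_*$ be the open set of parameters for which (1) has more than one solution. Is there a fixed compact space that parametrizes every $S(\lambda)$, $\lambda\in E_*$, bijectively and with joint continuity?

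The only candidate turns out to be the Hilbert cube, and the answer is decided by the dimension theory of $E$. A parametrization exists for all data if and only if $E$ is weakly infinite-dimensional (Theorem 5.2). The obstruction occurs in two elementary systems: a three-dimensional sweeping process with a simplex of controls, and a planar system with a triangle of controls. In an infinite-dimensional state space it can occur even when only the initial state depends on $\lambda$. It disappears, for every $E$, if $\varphi$ is independent of time, if $\partial\varphi$ is single-valued, or if $H=\mathbb R$ (Theorem 4.1).

For inclusions with time-dependent subdifferentials, Papageorgiou–Papalini [15] showed that the solution set is an $R_\delta$-set and constructed selections continuous in the initial state. Retractions onto solution sets were obtained by Bressan–Cellina–Fryszkowski [3] and Avgerinos–Papageorgiou [2] for inclusions without a subdifferential term. Later sensitivity results for other evolution systems, such as those of Papageorgiou–Rădulescu–Repovš [16] and Du–Mordukhovich–Zeng [8], give continuous selections or set convergence. None of these works provides homeomorphisms between solution sets.

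Our topological tool is the bundle theorem of Toruńczyk–West [18]. Those authors and Dranishnikov [7] constructed abstract fibrations with Hilbert cube fibres that are not bundles. Valov–West [19] excluded this behaviour for compact ANR-fibrations over locally compact $C$-spaces. For (1) we reach all weakly infinite-dimensional metric spaces, and this class is exact. The reason is that the time interval can be divided into infinitely many parameter-dependent pieces, on each of which the control affects the state. Only a choice between two controls is then needed on each piece.

Section 3 constructs retractions onto the solution sets, Section 4 proves the parametrization theorem, and Section 5 gives the examples that make it sharp.

## 2. PRELIMINARIES

We write $C=C(T,H)$, $L^2=L^2(T,H)$ and $Q=[-1,1]^{\mathbb N}$. The Hausdorff metric is denoted by $h$ and the characteristic function of a set $I$ by $\chi_I$. The function $\delta_K$ equals $0$ on $K$ and $+\infty$ elsewhere. The class $\Gamma_0(H)$ consists of the proper, convex, lower semicontinuous functions on $H$.

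The hypotheses on the data are as follows.

**$H(\varphi)$:** There is a null set $N\subseteq T$, with $0\notin N$, such that

1. $\varphi(t,\cdot,\lambda)\in\Gamma_0(H)$ for $t\notin N$ and $\lambda\in E$.
2. For some $\alpha\in[0,1]$ and every integer $r\ge1$ there are $K_r>0$, $g_r\in W^{1,\beta}(T)$ and $h_r\in BV(T)$, where $\beta=\max\{2,1/(1-\alpha)\}$, with the following property. If $t\le s$ lie outside $N$, $\lambda\in E$, $\|x\|\le r$ and $\varphi(t,x,\lambda)<\infty$, then some $\hat x\in H$ satisfies
$$\|\hat x-x\|\le|g_r(s)-g_r(t)|\,(\varphi(t,x,\lambda)+K_r)^\alpha,$$
$$\varphi(s,\hat x,\lambda)\le\varphi(t,x,\lambda)+|h_r(s)-h_r(t)|\,(\varphi(t,x,\lambda)+K_r).$$
The quantity $\varphi(t,x,\lambda)+K_r$ is understood to be nonnegative.
3. If $\lambda_n\to\lambda$ and $t\notin N$, then $\varphi(t,\cdot,\lambda_n)\to\varphi(t,\cdot,\lambda)$ in the Mosco sense.

**$H(F)$:** $F(t,x,\lambda)\subseteq H$ is nonempty, convex and weakly compact. It is measurable in $t$ and $h$-continuous in $\lambda$. For each compact $B\subseteq E$ there are $k_B\in L^1_+(T)$ and $a_B,c_B\in L^2_+(T)$ such that, for a.e. $t$, all $x,y\in H$ and all $\lambda\in B$,
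$$h(F(t,x,\lambda),F(t,y,\lambda))\le k_B(t)\|x-y\|,\qquad \sup_{v\in F(t,x,\lambda)}\|v\|\le a_B(t)+c_B(t)\|x\|.$$

**$H_c$:** One of the following holds for all $t\notin N$, all compact $B\subseteq E$ and all $r>0$:

1. $\bigcup_{\lambda\in B}\{x:\|x\|^2+\varphi(t,x,\lambda)\le r\}$ is relatively compact;
2. $\bigcup\{F(t,x,\lambda):\|x\|\le r,\ \lambda\in B\}$ is relatively compact.

**$H_0$:** $x_0:E\to H$ is continuous, and $\varphi(0,x_0(\lambda),\lambda)$ is bounded above on compact subsets of $E$.

*Remark.* These are the hypotheses of [14, Theorem 3.5]. We refer to them together as **(H)**. Completeness of $E$ plays no role, since continuity can be tested on compact subsets.

We use three known facts.

**(A1)** (Yotsutani [20]; see [14, Section 3].) For $f\in L^2$, the problem $-\dot x\in\partial\varphi(t,x,\lambda)+f$, $x(0)=x_0(\lambda)$, has a unique solution $p(f,\lambda)\in W^{1,2}(T,H)$. Its $W^{1,2}$-norm and $\operatorname{ess\,sup}_t\varphi(t,p(f,\lambda)(t),\lambda)$ are bounded above when $f$ ranges over a bounded set and $\lambda$ over a compact set. By monotonicity, $x=p(f,\lambda)$ and $y=p(g,\lambda)$ satisfy
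$$\|x(t)-y(t)\|\le\|x(s)-y(s)\|+\int_s^t\|f-g\|\qquad(s\le t).\tag{2}$$

**(A2)** ([14, Theorems 3.5 and 3.6].) The multifunction $S$ has nonempty compact values and is Vietoris and $h$-continuous.

**(A3)** (Attouch [1, Chapter 3, in particular Theorem 3.74].) Mosco convergence implies pointwise convergence of the resolvents $(I+\partial\varphi)^{-1}$. If $\varphi$ is independent of $t$, $\lambda_n\to\lambda$ and $f_n\to f$ in $L^2$, then $x_n=p(f_n,\lambda_n)$ and $x=p(f,\lambda)$ satisfy $\int_0^b t\|\dot x_n-\dot x\|^2dt\to0$.

The set of admissible forcing terms is
$$A(\lambda)=\{f\in L^2:f(t)\in F(t,p(f,\lambda)(t),\lambda)\text{ a.e.}\},$$
so that $S(\lambda)=p(A(\lambda),\lambda)$. A *modulus for $\lambda$* is any $k\in L^1_+(T)$ such that $F(t,\cdot,\lambda)$ is $k(t)$-Lipschitz for a.e. $t$.

We will repeatedly use the following consequence of partitions of unity.

**(P)** Let $\Theta(\lambda)\subseteq\mathbb R$ be intervals indexed by a metric space. If every point has a neighbourhood on which these intervals have a common element, then $\Theta$ has a continuous selection.

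A metric space $E$ is *weakly infinite-dimensional* (w.i.d.) if, for every sequence of two-element open covers $\{U_j,W_j\}$, there are open sets $U_j'\subseteq U_j$ and $W_j'\subseteq W_j$ with
$$U_j'\cap W_j'=\varnothing\ \text{ for all }j,\qquad E=\bigcup_j(U_j'\cup W_j').$$
This is the covering form of Alexandroff's definition by partitions; see [10, Chapter 6]. Finite-dimensional spaces, countable unions of them, and $C$-spaces are w.i.d. The Hilbert cube is not.

The property passes to closed subsets. It also passes to $F_\sigma$-subsets, and hence to open ones. To see this, assign infinitely many indices $j$ to each closed piece, and extend disjoint relatively open sets to disjoint open sets.

Let $Y$ be a separable Banach space and $G$ a multifunction from a metric space $D$ into $Y$. We call $G$ *trivial over $D$* if there is a continuous $\Phi:D\times Q\to Y$ such that $\Phi(\lambda,\cdot)$ is a homeomorphism of $Q$ onto $G(\lambda)$ for every $\lambda\in D$.

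**Theorem 2.1** (Toruńczyk–West). *Let $G$ be upper semicontinuous with nonempty compact values, and assume the following.*

1. *There is a continuous $R:D\times Y\to Y$ such that each $R(\lambda,\cdot)$ is a retraction onto $G(\lambda)$.*
2. *For every continuous $\varepsilon:D\to(0,\infty)$ there are continuous $G_1,G_2:\operatorname{Gr}G\to Y$ such that, for all $\lambda\in D$ and $y,y'\in G(\lambda)$,*
$$G_i(\lambda,y)\in G(\lambda),\qquad\|G_i(\lambda,y)-y\|<\varepsilon(\lambda),\qquad G_1(\lambda,y)\ne G_2(\lambda,y').$$

*Then $G$ is trivial over $D$.*

*Remark.* This form follows from [18, Theorem 2.3], by which a compact ANR-fibration with the fibred general position property is a locally trivial bundle with $Q$-manifold fibres. The terminology is recalled in [19].

Indeed, embed $Y$ topologically in $Q$, so that $\operatorname{Gr}G$ is closed in $D\times Q$. Extend $(\lambda,y)\mapsto y$ from $\operatorname{Gr}G$ to a map $D\times Q\to Y$ by Dugundji's theorem [9], and compose with $R$. This exhibits $\operatorname{Gr}G$ as a fibrewise retract of $D\times Q$, hence as a compact AR-fibration. Its projection is proper, so every open cover has a positive fibrewise Lebesgue number continuous in $\lambda$. Thus condition 2 gives fibred general position.

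The fibres are compact contractible $Q$-manifolds, hence copies of $Q$ [5]. Finally, the homeomorphism group of $Q$ is contractible [17], so a locally trivial $Q$-bundle over a metric space is trivial [6].

## 3. RETRACTION RESULTS

We begin with a convergence property of $p$. A version of it is contained in the proof of [14, Theorem 3.5].

**Lemma 3.1.** *Assume (H). Let $\lambda_n\to\lambda$ and $f_n\to f$ weakly in $L^2$. Suppose that either $f_n\to f$ strongly, or there are $r>0$ and a compact $B\subseteq E$ with*
$$f_n(t)\in\overline{\operatorname{conv}}\bigcup\{F(t,x,\mu):\|x\|\le r,\ \mu\in B\}\quad\text{a.e.}$$
*Then $p(f_n,\lambda_n)\to p(f,\lambda)$ in $C$.*

*Proof.* Put $x_n=p(f_n,\lambda_n)$, $x=p(f,\lambda)$, $w_n=x_n-x$, $\xi_n=-\dot x_n-f_n$ and $\xi=-\dot x-f$. By (A1), $\{w_n\}$ is bounded in $W^{1,2}$ and $\{\xi_n\}$ is bounded in $L^2$. By (A3), for a.e. $t$,
$$e_n(t):=(I+\partial\varphi(t,\cdot,\lambda_n))^{-1}(x(t)+\xi(t))-x(t)\to0.$$
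Monotonicity gives $(\xi_n-\xi+e_n,\,w_n-e_n)\ge0$. Set
$$\rho_n=\max\{0,-(\xi_n-\xi,w_n)\},\qquad m_n=1+\|\xi_n-\xi\|+\|w_n\|.$$
Then $\rho_n/m_n\le\min\{\|e_n\|,\|w_n\|\}$, so $\rho_n/m_n\to0$ in $L^2(T)$. Since $\{m_n\}$ is bounded in $L^2(T)$, we get $\int_0^b\rho_n\to0$. Consequently
$$\tfrac12\|w_n(t)\|^2\le o(1)-\int_0^t(f_n-f,w_n),$$
with $o(1)$ independent of $t$. This settles the case of strong convergence.

In the other case, pass to a subsequence with $w_n\to w$ weakly in $W^{1,2}$. Then $w_n(t)\to w(t)$ weakly for every $t$. For a.e. $t$, the sequences $w_n(t)-w(t)$ and $f_n(t)-f(t)$ are bounded. The first is relatively compact under $H_c(1)$, and the second under $H_c(2)$. Hence $(f_n-f,w_n-w)\to0$ a.e., and also in $L^1$ by dominated convergence.

Since $\int_0^t(f_n-f,w)\to0$, we obtain $w_n(t)\to0$ for every $t$. The convergence is uniform by equicontinuity. As the argument applies to every subsequence, the lemma follows. □

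Define $\operatorname{pr}:L^2\times C\times E\to L^2$ by letting $\operatorname{pr}(f,x,\lambda)(t)$ be the metric projection of $f(t)$ on $F(t,x(t),\lambda)$. Metric projections depend continuously on the point and on the convex set in the metric $h$. So $\operatorname{pr}$ is continuous, by $H(F)$ and dominated convergence.

The next lemma is Filippov's iteration [11], carried out continuously in the data as in [3, 4].

**Lemma 3.2.** *If (H) holds, there is a continuous $\Pi:L^2\times E\to L^2$ with $\Pi(f,\lambda)\in A(\lambda)$ and the following property. Put $P(f,\lambda)=p(\Pi(f,\lambda),\lambda)$ and $y=p(f,\lambda)$. Then, for every modulus $k$ for $\lambda$ and every $t\in T$,*
$$\|P(f,\lambda)(t)-y(t)\|\le e^{\|k\|_1}\int_0^t d\big(f(s),F(s,y(s),\lambda)\big)\,ds.\tag{3}$$

*Proof.* Set $f^0=f$, $x^n=p(f^n,\lambda)$ and $f^{n+1}=\operatorname{pr}(f^n,x^n,\lambda)$. Each $f^n$ is continuous in $(f,\lambda)$ by Lemma 3.1. Let $d_n(t)=\int_0^t\|f^{n+1}-f^n\|$. For $n\ge1$, inequality (2) gives
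$$\|f^{n+1}(t)-f^n(t)\|\le k(t)\|x^n(t)-x^{n-1}(t)\|\le k(t)d_{n-1}(t).$$
By induction, $d_n(t)\le d_0(t)\big(\int_0^tk\big)^n/n!$.

On a compact subset of $L^2\times E$ we can take a common modulus $k_B$. There $f^n$ converges uniformly in the $L^1$-norm, and the $x^n$ have a common bound $r$. Since $\|f^n(t)\|\le a_B(t)+c_B(t)r$ for $n\ge1$, the convergence is also uniform in the $L^2$-norm.

The limit $\Pi$ is therefore continuous and satisfies $\Pi=\operatorname{pr}(\Pi,p(\Pi,\lambda),\lambda)$. Thus $\Pi\in A(\lambda)$. Summing the estimates for $d_n$ and using (2) gives (3). □

Many forcing terms may generate the same trajectory, and nearby trajectories may have distant forcing terms. The following lemma shows that we can nevertheless average them.

**Lemma 3.3.** *Assume (H), and let $x\in S(\lambda)$ and $\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that $\mu,\nu_1,\dots,\nu_m$ are within $\delta$ of $\lambda$, that $g_j\in A(\nu_j)$, and that $\|p(g_j,\nu_j)-x\|_\infty<\delta$ for all $j$. Then*
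$$\|P(f,\mu)-x\|_\infty<\varepsilon\quad\text{for all }f\in\operatorname{conv}\{g_1,\dots,g_m\}.$$

*Proof.* Otherwise there are $\mu_n\to\lambda$, $\nu_j\to\lambda$ and $g_j\in A(\nu_j)$ with $x_j=p(g_j,\nu_j)\to x$, together with $f_n\in\operatorname{conv}\{g_j:j\in J_n\}$, such that $P(f_n,\mu_n)$ stays away from $x$. Here the $J_n$ are finite and $\min J_n\to\infty$. Both $\{g_j\}$ and $\{f_n\}$ satisfy the pointwise constraint in Lemma 3.1. We may assume that $f_n\to f$ weakly.

The set $\mathcal C=\{g\in L^2:p(g,\lambda)=x\}$ is closed by (2). It is convex because $\partial\varphi$ has convex values. By Lemma 3.1 it contains every weak cluster point of $\{g_j\}$.

Given $v\in L^2$, choose $j_n\in J_n$ with $\langle v,f_n\rangle\le\langle v,g_{j_n}\rangle$. Passing to a weakly convergent subsequence gives $\langle v,f\rangle\le\sup_{g\in\mathcal C}\langle v,g\rangle$. Hence $f\in\mathcal C$, and Lemma 3.1 yields $y_n:=p(f_n,\mu_n)\to x$.

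By convexity of the values of $F$,
$$d\big(f_n(t),F(t,y_n(t),\mu_n)\big)\le\max_{j\in J_n}h\big(F(t,x_j(t),\nu_j),F(t,y_n(t),\mu_n)\big)\to0\quad\text{a.e.}$$
Dominated convergence and (3) now give $P(f_n,\mu_n)\to x$, a contradiction. □

**Proposition 3.4.** *If (H) holds, then:*

(i) *there is a continuous $R:E\times C\to C$ such that each $R(\lambda,\cdot)$ is a retraction onto $S(\lambda)$;*

(ii) *for every continuous $\varepsilon:E\to(0,\infty)$ there is a continuous $c:\operatorname{Gr}S\to L^2$ with*
$$c(\lambda,x)\in A(\lambda),\qquad\|p(c(\lambda,x),\lambda)-x\|_\infty<\varepsilon(\lambda).$$

*Proof.* The set $X=\operatorname{Gr}S$ is closed by (A2). For each $a=(\lambda,x)\in X$, fix $f_a\in A(\lambda)$ with $p(f_a,\lambda)=x$.

(i) As in [9], choose a locally finite partition of unity $\{\theta_i\}$ on $(E\times C)\setminus X$ and points $a_i\in X$ such that $d(w,a_i)\le2d(w,X)$ whenever $\theta_i(w)>0$. For $w=(\lambda,x)$, put $R(w)=x$ if $w\in X$, and
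$$R(w)=P\Big(\sum_i\theta_i(w)f_{a_i},\lambda\Big)$$
otherwise. This map is continuous off $X$ by Lemmas 3.1 and 3.2, and at points of $X$ by Lemma 3.3.

(ii) By Lemma 3.3, $X$ is covered by relatively open sets $O$ such that $\|P(f,\lambda)-x\|_\infty<\varepsilon(\lambda)$ whenever $(\lambda,x)\in O$ and $f\in\operatorname{conv}\{f_a:a\in O\}$. Take a locally finite partition of unity $\{\theta_i\}$ subordinate to a star refinement of this cover, and choose $a_i$ with $\theta_i(a_i)>0$. Then
$$c(\lambda,x)=\Pi\Big(\sum_i\theta_i(\lambda,x)f_{a_i},\lambda\Big)$$
has the required properties. □

## 4. CONTINUOUS PARAMETRIZATION OF THE SOLUTION SETS

We now introduce the additional hypothesis under which $S$ will be trivial.

**$H_1$:** One of the following holds.

(a) $E$ is w.i.d.

(b) $\varphi$ is independent of $t$.

(c) Each $\partial\varphi(t,x,\lambda)$ has at most one element.

(d) $H=L^2(Z)$ for a measure space $Z$, the values of $F$ are order intervals, and
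$$\varphi(t,x\vee y,\lambda)+\varphi(t,x\wedge y,\lambda)\le\varphi(t,x,\lambda)+\varphi(t,y,\lambda).$$

*Remark.* Condition (d) always holds when $H=\mathbb R$. In [14, Section 5], the box-constrained variational inequality is of type (b), the parabolic problems with oscillating coefficients are of type (c), and the obstacle problem is of type (d).

**Theorem 4.1.** *If (H) and $H_1$ hold, then $S$ is trivial over $E_*$.*

The set $E_*$ is open by (A2), and it inherits (H) and $H_1$. Until the theorem is proved, we therefore assume that $E=E_*$.

Call a continuous function $\tau:E\to T$ *branching* if, for every $\lambda$, two elements of $S(\lambda)$ differ somewhere on $[0,\tau(\lambda)]$.

**Proposition 4.2.** *Assume (H) and $E=E_*$. Suppose that for every branching $\tau$ there are continuous selections $u_1,u_2:E\to L^2$ of $A$ whose trajectories differ somewhere on $[0,\tau(\lambda)]$, for every $\lambda$. Then $S$ is trivial over $E$.*

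*Proof.* By (A2) and Proposition 3.4(i), it suffices to verify condition 2 of Theorem 2.1. Let $\varepsilon:E\to(0,\infty)$ be continuous.

The infimum of $\|k\|_1$ over the moduli for $\lambda$ is bounded on compact subsets of $E$, hence locally bounded. By (P), there is a continuous $\kappa$ such that every $\lambda$ has a modulus with $\|k\|_1\le\kappa(\lambda)$. Put $\delta=\varepsilon/(2+\kappa e^\kappa)$, and let
$$\rho(\lambda,t)=\sup\{\|x(s)-y(s)\|:x,y\in S(\lambda),\ s\le t\}.$$
By (A2), $\rho$ is continuous. It is nondecreasing in $t$, and $\rho(\lambda,0)=0<\rho(\lambda,b)$. So (P) gives a continuous $\tau$ with
$$0<\rho(\lambda,\tau(\lambda))<\delta(\lambda).$$

Take $u_1,u_2$ for this branching $\tau$, and take $c$ from Proposition 3.4(ii) with tolerance $\delta$. For $(\lambda,x)\in\operatorname{Gr}S$, define
$$v_i=\chi_{[0,\tau(\lambda)]}u_i(\lambda)+\chi_{(\tau(\lambda),b]}c(\lambda,x),\qquad G_i(\lambda,x)=P(v_i,\lambda).$$
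The maps $G_i$ are continuous and take values in $S(\lambda)$.

Write $y_i=p(v_i,\lambda)$ and $y=p(c(\lambda,x),\lambda)$. On $[0,\tau(\lambda)]$ we have $y_i=p(u_i(\lambda),\lambda)$, so $\|y_i(t)-y(t)\|<\delta(\lambda)$ there. By (2), this bound persists on all of $T$. The distance $d(v_i(t),F(t,y_i(t),\lambda))$ thus vanishes before $\tau(\lambda)$ and is at most $k(t)\delta(\lambda)$ afterwards. By (3),
$$\|G_i(\lambda,x)-x\|_\infty<(\kappa e^\kappa+2)\delta=\varepsilon(\lambda).$$
Also by (3), $G_i(\lambda,x)=p(u_i(\lambda),\lambda)$ on $[0,\tau(\lambda)]$, whatever $x$ is. Hence $G_1(\lambda,x)\ne G_2(\lambda,x')$ for all $x,x'\in S(\lambda)$. □

It remains to construct the two selections. Fix a branching $\tau$ and a continuous selection $u_0$ of $A$, for instance $u_0=\Pi(0,\cdot)$. Put $z_\lambda=p(u_0(\lambda),\lambda)$.

A *variation* is a continuous map $f:E\to L^2$ with $f(\lambda)(t)\in F(t,z_\lambda(t),\lambda)$ a.e. For such a map, let
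$$D_f(\lambda)=\{t:-\dot z_\lambda(t)-f(\lambda)(t)\notin\partial\varphi(t,z_\lambda(t),\lambda)\}.$$
We say that $f$ is *active at $\lambda$ on* $I=[s,t]$ if $D_f(\lambda)\cap I$ is not null. By uniqueness in (A1), this is equivalent to
$$p\big(\chi_If(\lambda)+\chi_{T\setminus I}u_0(\lambda),\lambda\big)\ne z_\lambda .$$
Thus activity is an open condition in $(\lambda,s,t)$.

When no interval is named, we mean $I=[0,\tau(\lambda)]$. In that case activity says that $p(f(\lambda),\lambda)$ and $z_\lambda$ differ somewhere on $I$.

**Lemma 4.3.** *Assume (H) and $E=E_*$.*

(i) *There is a sequence of variations $f_m$ such that at every $\lambda$ at least one of them is active.*

(ii) *If a variation $f$ is active at every $\lambda$, then $u_0$ and $\lambda\mapsto\Pi(f(\lambda),\lambda)$ are selections as required in Proposition 4.2.*

*Proof.* (i) Let $\{g_m\}$ be dense in $L^2$, and set $f_m(\lambda)=\operatorname{pr}(g_m,z_\lambda,\lambda)$. Given $\lambda$, choose $g\in A(\lambda)$ such that $y=p(g,\lambda)$ differs from $z_\lambda$ on $[0,\tau(\lambda)]$.

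The function $g'=\operatorname{pr}(g,z_\lambda,\lambda)$ satisfies $\|g-g'\|\le k\|y-z_\lambda\|$ a.e. If $p(g',\lambda)$ equalled $z_\lambda$ on $[0,\tau(\lambda)]$, then (2) and Gronwall's inequality would give $y=z_\lambda$ there. So $p(g',\lambda)$ differs from $z_\lambda$ on that interval. By continuity, $f_m$ is active at $\lambda$ when $g_m$ is close enough to $g$.

(ii) Suppose that $P(f(\lambda),\lambda)=z_\lambda$ on $[0,\tau(\lambda)]$, and let $y=p(f(\lambda),\lambda)$. Then (3) gives
$$\|z_\lambda(t)-y(t)\|\le e^{\|k\|_1}\int_0^tk\|z_\lambda-y\|\qquad(t\le\tau(\lambda)).$$
By Gronwall's inequality $y=z_\lambda$ there, so $f$ is not active at $\lambda$. □

The central step is to combine two variations without losing activity.

**Lemma 4.4.** *Assume (H), $E=E_*$, and one of $H_1$(a), (b), (c). Let $K_1,K_2\subseteq E$ be closed and let $W\supseteq K_2$ be open. Suppose that $f$ is a variation active at every point of $K_1$, and $g$ a variation active at every point of $W$. Then there is a variation $\hat f$ that is active at every point of $K=K_1\cup K_2$ and equals $f$ outside $W$.*

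*Proof.* *Case (a).* Put
$$D(\lambda)=\begin{cases}D_f(\lambda)\cup D_g(\lambda),&\lambda\in W,\\ D_f(\lambda),&\lambda\notin W.\end{cases}$$
Call $[s,t]$ *useful at $\lambda$* if its intersection with $D(\lambda)$ is not null. This is an open condition in $(\lambda,s,t)$. Let $O$ be the open set on which $[0,\tau(\lambda)]$ is useful. It contains $K\cup W$.

We construct continuous functions $0=t_0<t_1<\dots<\tau$ on $O$ such that
$$I_j(\lambda)=[t_{j-1}(\lambda),t_j(\lambda)]\quad\text{and}\quad[t_j(\lambda),\tau(\lambda)]$$
are both useful at $\lambda$. Suppose that $t_{j-1}$ is given. The permissible values of $t_j(\lambda)$ are those strictly between the essential infimum and the essential supremum of $D(\lambda)\cap[t_{j-1}(\lambda),\tau(\lambda)]$. They form a nonempty interval, and each remains permissible at nearby parameters. Hence (P) provides $t_j$.

For every $j$, the sets
$$U_j=\{\lambda\in K:f\text{ is active at }\lambda\text{ on }I_j(\lambda)\},$$
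$$W_j=\{\lambda\in K\cap W:g\text{ is active at }\lambda\text{ on }I_j(\lambda)\}$$
form a relatively open cover of $K$. Since $K$ is w.i.d., there are disjoint relatively open sets $U_j'\subseteq U_j$ and $W_j'\subseteq W_j$ which, as $j$ varies, cover $K$. Shrink these to a locally finite closed cover of $K$ by sets $A_j\subseteq U_j'$ and $B_j\subseteq W_j'$.

Choose continuous $\theta_j:E\to[0,1]$, equal to $1$ on $B_j$ and supported in $W\setminus A_j$. If each support is also taken within distance $1/j$ of $B_j$, the supports are locally finite. Define
$$\hat f(\lambda)=f(\lambda)+\sum_j\theta_j(\lambda)\chi_{I_j(\lambda)}\big(g(\lambda)-f(\lambda)\big).$$
This map is continuous and equals $f$ outside $W$. It is a variation, because the intervals do not overlap and $F$ has convex values.

For $\lambda\in A_j$ it agrees with $f$ on $I_j(\lambda)$, and for $\lambda\in B_j$ it agrees with $g$ on $I_j(\lambda)$. It is therefore active throughout $K$.

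*Cases (b) and (c).* For every variation $f$ there is a continuous $\omega_f:E\to L^1_+(T)$ with $D_f(\lambda)=\{\omega_f(\lambda)>0\}$ up to a null set. In case (c), take $\omega_f(\lambda)=\|f(\lambda)-u_0(\lambda)\|$, with the norm taken pointwise in $t$. In case (b), take
$$\omega_f(\lambda)=\min\big\{1,\ \|z_\lambda-(I+\partial\varphi(\cdot,\lambda))^{-1}(z_\lambda-\dot z_\lambda-f(\lambda))\|\big\}.$$
This is continuous because, by (A3), $\dot z_\lambda$ is continuous in measure and the nonexpansive resolvents depend continuously on $\lambda$.

Let $\sigma$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $0$ on $[\frac12,1)$. Consider
$$\int_0^{\tau(\lambda)}(1-\sigma(\nu t))\,\omega_f(\lambda)\,dt\qquad\text{and}\qquad\int_0^{\tau(\lambda)}\sigma(\nu t)\,\omega_g(\lambda)\,dt.$$
As $\nu\to\infty$ and $\lambda\to\lambda_0$, these converge to half the integrals of $\omega_f(\lambda_0)$ and $\omega_g(\lambda_0)$ over $[0,\tau(\lambda_0)]$.

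Let $\Theta(\lambda)$ be the set of $\nu_0\ge1$ such that, for all $\nu\ge\nu_0$, the first integral is positive if $\lambda\in K_1$ and the second is positive if $\lambda\in K_2$. Since $K_1$ and $K_2$ are closed, (P) applies and gives a continuous selection $\nu(\lambda)$.

Take a continuous $\theta:E\to[0,1]$, equal to $1$ on $K_2$ and to $0$ outside $W$, and put
$$\hat f(\lambda)(t)=f(\lambda)(t)+\theta(\lambda)\,\sigma(\nu(\lambda)t)\,\big(g(\lambda)(t)-f(\lambda)(t)\big).$$
This variation agrees with $f$ where $\sigma=0$, so it is active on $K_1$. For $\lambda\in K_2$ it agrees with $g$ where $\sigma=1$, so it is active on $K_2$. □

*Proof of Theorem 4.1.* By Proposition 4.2 and Lemma 4.3(ii), it suffices to find, for each branching $\tau$ and some choice of $u_0$, a variation that is active everywhere.

In cases (a)–(c), take the variations $f_m$ of Lemma 4.3(i). Choose a locally finite open cover $\{V_m\}$ such that $f_m$ is active on $V_m$, and a closed cover by sets $C_m\subseteq V_m$. Start with $\hat f_1=f_1$. Lemma 4.4 inductively gives variations $\hat f_m$, active on $C_1\cup\dots\cup C_m$ and equal to $\hat f_{m-1}$ outside $V_m$. This sequence is locally eventually constant. Its limit is a variation that is active everywhere.

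In case (d), write $F=[\underline F,\overline F]$. The endpoints of an order interval are Lipschitz functions of the interval in the metric $h$. They are measurable in $t$, being the lattice infimum and supremum of a dense sequence of measurable selections. Hence $\underline F$ and $\overline F$ satisfy the hypotheses imposed on $F$. Lemma 3.2, applied to $\underline F$, lets us choose $u_0$ with $u_0(\lambda)=\underline F(\cdot,z_\lambda,\lambda)$.

The values of $\partial\varphi$ are order-convex. Indeed, suppress $t$ and $\lambda$, and let $\xi\le\eta\le\zeta$ with $\xi,\zeta\in\partial\varphi(x)$. Then
$$\varphi(y)-\varphi(x)\ge\varphi(x\vee y)+\varphi(x\wedge y)-2\varphi(x)\ge(\zeta,(y-x)^+)-(\xi,(y-x)^-)\ge(\eta,y-x).$$
So if the variation $\lambda\mapsto\overline F(\cdot,z_\lambda,\lambda)$ were inactive at some parameter, every variation would be inactive there. This contradicts Lemma 4.3(i). □

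Along sequences, no additional hypothesis is needed. We obtain the following strengthening of [14, Theorem 3.6].

**Corollary 4.5.** *If (H) holds, then every $S(\lambda)$ is a point or is homeomorphic to $Q$. If $\lambda_n\to\lambda\in E_*$, then for all large $n$ there are homeomorphisms $\psi_n:S(\lambda)\to S(\lambda_n)$ with*
$$\sup_{x\in S(\lambda)}\|\psi_n(x)-x\|_\infty\to0.$$

*Proof.* A convergent sequence together with its limit is w.i.d. Apply Theorem 4.1 to this parameter space, and set $\psi_n=\Phi(\lambda_n,\cdot)\circ\Phi(\lambda,\cdot)^{-1}$. □

*Remark.* In Theorem 4.1, extend $\Phi$ to $E\times Q$ by letting $\Phi(\lambda,q)$ be the unique solution when $\lambda\notin E_*$. The extension is continuous by (A2). For a continuous cost $\eta$, the control problem $\inf\{\eta(x,\lambda):x\in S(\lambda)\}$ of [14, Section 4] becomes the minimization of $\eta(\Phi(\lambda,q),\lambda)$ over a fixed cube. For $\lambda\in E_*$, both local and global minimizers correspond one to one.

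## 5. EXAMPLES

We now show that condition $H_1$(a) cannot be weakened. The underlying idea of defeating a selection by a fixed point or coincidence argument is classical; compare Michael [13].

For a compact convex set $V\subseteq\mathbb R^n$ with more than one point, let
$$\mathcal G(V)=\{\gamma\in W^{1,\infty}(T,\mathbb R^n):\gamma(0)=0,\ \dot\gamma(t)\in V\text{ a.e.}\},$$
with the uniform metric. This is an infinite-dimensional compact convex set, homeomorphic to $Q$ by Keller's theorem [12]. Its elements are $L$-Lipschitz, where $L=\max_{v\in V}\|v\|$.

Each example has parameter space $\mathcal G=\mathcal G(2m\Delta)$, for a triangle $\Delta$ and a number $m>0$. A measurable control $u:T\to\Delta$ determines a unique trajectory. We will verify (H) and two further properties:

**(α)** $S(\gamma)$ has more than one element for every $\gamma\in\mathcal G$.

**(β)** If $\dot\gamma=m(u_1+u_2)$, then the controls $u_1$ and $u_2$ generate the same element of $S(\gamma)$.

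**(i) A differential variational inequality.** Let $H=\mathbb R^3$, $\Delta=\operatorname{conv}\{e_1,e_2,e_3\}$ and $m=1$. Take
$$\varphi(t,x,\gamma)=\delta_{\gamma(t)+\mathbb R^3_+}(x),\qquad F=-\Delta,\qquad x_0=0.$$
Thus $\dot x\in u-N_{\gamma(t)+\mathbb R^3_+}(x)$, where $N$ denotes the normal cone. Hypothesis $H(\varphi)(2)$ holds with
$$\hat x=x+\gamma(s)-\gamma(t),\qquad\alpha=0,\qquad g_r(t)=Lt,\qquad h_r=0.$$
The other parts of (H) are immediate.

If $\dot\gamma=u_1+u_2$, then $\dot\gamma-u_i\in\mathbb R^3_+$. So $x=\gamma$ is the trajectory for both controls, which proves (β).

The constant control $e_i$ gives $x_i(b)\ge b$ and $x_j=\gamma_j$ for $j\ne i$. If the three constant controls gave the same trajectory, we would have $\gamma_i(b)\ge b$ for all $i$. But $\sum_i\gamma_i(b)=2b$. This proves (α).

**(ii) A planar system.** Let $H=\mathbb R^2$, let $\Delta$ be an equilateral triangle of side $2$, and let $m=\frac12$. Take
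$$\varphi(t,x,\gamma)=\|x-\gamma(t)\|,\qquad F=-\Delta,\qquad x_0=0.$$
Hypotheses (H) hold as in (i).

If $\dot\gamma=(u_1+u_2)/2$, then $\|u_i-\dot\gamma\|\le1$. So $u_i-\dot\gamma\in\partial\varphi(t,\gamma(t),\gamma)$, and both controls generate $\gamma$. This proves (β).

All subgradients have norm at most $1$. If the three vertices of $\Delta$ generated the same trajectory $x$, they would lie within distance $1$ of $\dot x(t)$ for a.e. $t$. The circumradius of $\Delta$ is $2/\sqrt3>1$, so (α) holds.

**(iii) A parameter in the initial condition only.** Keep $\Delta$, $m$ and $\mathcal G$ from (ii). We first construct a continuous map $\iota:\mathcal G\to\ell^2$ with
$$\|\iota(\gamma)-\iota(\gamma')\|^2\ge\|\gamma-\gamma'\|_\infty.\tag{4}$$
Choose an integer $j_0$ with $2^{1-j_0}>\operatorname{diam}\mathcal G$. For $j\ge j_0$, take a finite partition of unity $\{\theta_{j,i}\}_i$ on $\mathcal G$ whose supports have diameter less than $2^{-j}$. Set
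$$\iota(\gamma)=\Big(2^{-j/2}\sqrt{\theta_{j,i}(\gamma)}\Big)_{j,i}.$$
If $2^{-j}\le\|\gamma-\gamma'\|_\infty<2^{1-j}$, the $j$-th blocks of the two vectors have disjoint supports. They contribute $2^{1-j}$ to the squared distance, which gives (4).

Let $M=\overline{\operatorname{conv}}\,\iota(\mathcal G)$, a compact set. On $H=\mathbb R^2\times\ell^2$, define
$$\varphi(t,x,y)=\max_{\gamma'\in\mathcal G}\big\{\|x-\gamma'(t)\|+2(y,\iota(\gamma'))-\|\iota(\gamma')\|^2\big\}+\delta_M(y),$$
$$F(x,y)=(-\Delta)\times\{-2y\},\qquad x_0(\gamma)=(0,\iota(\gamma)).$$
The function $\varphi$ is convex, lower semicontinuous, bounded below, and $L$-Lipschitz in $t$ on its fixed domain. So $H(\varphi)$ holds with $\hat x=x$, $g_r=0$, $h_r(t)=Lt$ and $K_r\ge1-\inf\varphi$. Compactness of $M$ gives $H_c(1)$, and $H(F)$ and $H_0$ are clear.

For a fixed control $u$, the perturbation $(-u(t),-2y)$ is single-valued and Lipschitz. It determines a unique trajectory by Lemma 3.2, (2) and Gronwall's inequality.

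At $(x,y)=(\gamma(t),\iota(\gamma))$, the expression in braces equals
$$\|\gamma(t)-\gamma'(t)\|+\|\iota(\gamma)\|^2-\|\iota(\gamma)-\iota(\gamma')\|^2.$$
By (4), its maximum is attained at $\gamma'=\gamma$. Hence
$$(\xi,2\iota(\gamma))\in\partial\varphi(t,\gamma(t),\iota(\gamma))\quad\text{whenever }\|\xi\|\le1.$$
If $\dot\gamma=(u_1+u_2)/2$, both controls therefore generate $t\mapsto(\gamma(t),\iota(\gamma))$. This proves (β).

Finally, $\varphi$ is $1$-Lipschitz in $x$, so the first component of every subgradient has norm at most $1$. Property (α) follows as in (ii).

**Theorem 5.1.** *Let $E$ be a metric space that is not w.i.d. For each of the systems (i)–(iii) there is a continuous $\pi:E\to\mathcal G$ such that the system with $\gamma=\pi(\lambda)$ has the following properties. It satisfies (H), every $S(\lambda)$ is homeomorphic to $Q$, and any two continuous selections of $S$ agree at some $\lambda\in E$. In particular, $S$ is not trivial over $E=E_*$.*

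*Proof.* Let $\{U_j,W_j\}$ be a sequence of covers showing that $E$ is not w.i.d. Choose continuous $\pi_j:E\to[-1,1]$, equal to $-1$ outside $U_j$ and to $1$ outside $W_j$. Set $\pi=(\pi_j):E\to Q$.

For any continuous $q=(q_j):E\to Q$, the sets $\{\pi_j>q_j\}\subseteq U_j$ and $\{\pi_j<q_j\}\subseteq W_j$ are open and disjoint. As $j$ varies they cannot cover $E$, so $q(\lambda)=\pi(\lambda)$ for some $\lambda$. Identifying $Q$ with $\mathcal G$, we obtain a map $\pi:E\to\mathcal G$ that meets every continuous map $E\to\mathcal G$.

The system with $\gamma=\pi(\lambda)$ satisfies (H). By (α) and Corollary 4.5, all its solution sets are Hilbert cubes.

Suppose that $s_1,s_2$ are continuous selections of $S$ that never agree. Apply Proposition 3.4(ii) with $\varepsilon(\lambda)=\frac12\|s_1(\lambda)-s_2(\lambda)\|_\infty$. The forcing terms $c(\lambda,s_i(\lambda))$ yield controls $u_1(\lambda),u_2(\lambda)$, continuous in the $L^2$-norm, that generate different trajectories for every $\lambda$. Define a continuous map $q:E\to\mathcal G$ by
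$$q(\lambda)(t)=m\int_0^t\big(u_1(\lambda)(s)+u_2(\lambda)(s)\big)\,ds.$$
At a parameter where $q(\lambda)=\pi(\lambda)$, property (β) says that the two controls generate the same trajectory. This is a contradiction.

A trivial multifunction has selections $\Phi(\cdot,q_1)$ and $\Phi(\cdot,q_2)$, with $q_1\ne q_2$, that never agree. So $S$ is not trivial. □

Combining Theorems 4.1 and 5.1, we arrive at the characterization.

**Theorem 5.2.** *For a metric space $E$, the following are equivalent.*

1. *$E$ is weakly infinite-dimensional.*
2. *For every separable Hilbert space $H$ and all data satisfying (H), the multifunction $S$ is trivial over $E_*$.*
3. *For all data satisfying (H) with $H=\mathbb R^2$ and $E_*=E$, the multifunction $S$ has two continuous selections that never agree.*

*Proof.* Theorem 4.1 gives $1\Rightarrow2$. Two distinct points of $Q$ give $2\Rightarrow3$. Theorem 5.1, applied to example (ii), gives $3\Rightarrow1$. □

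*Remark.* By $H_1$(d), the state dimension in statement 3 is the smallest possible. By $H_1$(b) and (c), every counterexample needs a subdifferential that is both time-dependent and multivalued. The multifunctions of Theorem 5.1 are not even locally trivial, by the last step of the remark after Theorem 2.1, although Corollary 4.5 applies along each of their convergent parameter sequences.
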